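# The Local–Global Regret Frontier

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner for many experts can be assembled from learners for two, by placing these at the inner vertices of a binary tree. Two regrets are then of interest: the *local* regret of each vertex against its two children, and the *global* regret of the root against all $K$ experts. The usual analysis bounds the global regret by a sum of local ones, which suggests that good parts make a good whole. We show that the two objectives conflict.

We determine their trade-off, including the leading constant, over all tree shapes and all deterministic two-expert learners. With local regret $r$ over $T$ rounds, the least possible global regret is $(1+o(1))\big(\frac{T\ln K}{16r}+2r\big)$ whenever $\max\{\sqrt T,\ln K\}\ll r\le\sqrt{T\ln K/32}$. In particular, an asymptotically minimax learner can be built from parts with one quarter of its regret, and no less. A balanced tree of identical learners attains the entire curve.

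## 1 Introduction

In prediction with expert advice, a learner spreads its weight over $K$ experts in each of $T$ rounds. Its *regret* is the amount by which its cumulative loss exceeds that of the best expert. For losses in a unit interval, Hedge [1] keeps the regret below

$$H := \sqrt{(T/2)\ln K}, \tag{1}$$

and this is asymptotically optimal when $1\ll\ln K\ll T$ [2, 3].

Koolen [4] characterised the pairs of regrets that can be guaranteed against two experts, and then used two-expert predictors as building blocks for $K$ experts. He observed that a balanced tree of minimax predictors gives a bound of order $\sqrt T\ln K$, since the guarantees add up along a path. A maximally unbalanced tree of strongly skewed predictors gives $\sqrt{cT\ln K}$, with $c\approx2.51$. He drew the lesson that the tree has to be unbalanced.

These two constructions differ in a second respect. In the first, every component is an excellent learner for its own two inputs. In the second, some components tolerate regret of order $\sqrt{T\ln K}$ against one of their two inputs, as much as the whole tree tolerates against all $K$. This matters whenever the intermediate predictors are themselves in use, as when each branch of an organisation acts on its own forecast.

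Must a good tree contain bad predictors? If so, how bad? And what role does the shape of the tree play?

### 1.1 This paper

We answer these questions by finding the Pareto frontier between local and global regret. In units of $H$ it is the curve

$$\langle\text{local},\ \text{global}\rangle=\Big\langle \frac\alpha4,\ \frac12\Big(\alpha+\frac1\alpha\Big)\Big\rangle,\qquad 0<\alpha\le1. \tag{2}$$

We first construct a predictor with two learning rates that realises (2) when copied to every vertex of a balanced tree.

We then prove that nothing does better. This is the main part of the work. The lower bound concerns the regret that is actually incurred. It allows any shape and a different, arbitrary predictor at each vertex. In particular, predictors may try to signal to their parents through the losses they incur.

Finally, we revisit Koolen's observation. Predictors with local regret $O(\sqrt T)$ do force global regret of order $\sqrt T\ln K$, and they do so on every tree. On the other hand, adding up two-expert guarantees overestimates the frontier by a factor of at least $32-o(1)$ when $r\ll H$, even if the guarantees are Pareto optimal.

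### 1.2 Related work

Two strands of the literature are relevant. The first concerns trade-offs between regrets. In [5] Even-Dar, Kearns, Mansour and Wortman weigh regret to the best expert against regret to the average. In [6] Kapralov and Panigrahy sharpen this trade-off, and combine many strategies by a very unbalanced tree of asymmetric predictors. Exact two-expert trade-offs were studied by Andoni and Panigrahy in [7] and by Koolen in [4]. The tree bounds in [4, 6] are sums of guarantees, and do not bound the regret of a tree from below. In [8] Guo, Wang and Zhu show that regret can grow with the depth of a hierarchy of stochastic bandit learners, some of which are chosen adversarially. In our problem the designer chooses every component.

The second strand concerns updates that compose well. Under log loss a Bayesian mixture of Bayesian mixtures is again one, a fact exploited by Willems, Shtarkov and Tjalkens in [9]. The Prod algorithm of Cesa-Bianchi, Mansour and Stoltz [10] is formally such a mixture. A balanced tree of Prod predictors therefore already attains (1) asymptotically, with a local guarantee of about $H/2$, and we claim no novelty for this. Our predictor adds a slow update, which is the Soft-Bayes update of Orseau, Lattimore and Legg [11]. It combines the two rates by the weighting of Gaillard, Stoltz and Van Erven [12] and Koolen and Van Erven [13]. Our lower bound uses two standard tools, rounding to a vertex of a polytope and change of measure. We know of no earlier study of local against global regret.

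## 2 Setup

It is convenient to centre the losses, so we call a loss *legal* if it lies in $[-\frac12,\frac12]$. Shifting from $[0,1]$ changes no regret.

A *predictor* is a deterministic strategy for two inputs. In round $t$ it chooses a probability vector $\langle p_t^0,p_t^1\rangle$ based on the earlier losses of its inputs. It then sees their legal losses $y_t^0,y_t^1$ and incurs the dot loss $p^0_ty^0_t+p^1_ty^1_t$.

A *tree* is a rooted binary tree with one leaf for each of the $K$ experts and a predictor at each inner vertex, whose inputs are the two children. The predictors may depend on $T$, on the shape and on their position. We write $L^v$ for the cumulative loss of vertex $v$ and $|v|$ for the number of leaves below it.

**Definition 1.** The *local regret* of a tree is the supremum of $L^v-L^u$ over all loss sequences, inner vertices $v$ and children $u$ of $v$. Its *global regret* is the supremum of $L^{\rm root}-L^k$ over all loss sequences and leaves $k$. We write $G_{K,T}(r)$ for the infimum of the global regret over trees with local regret at most $r$.

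If all experts below a vertex have the same loss, then so does that vertex. Each predictor can therefore be confronted with any legal input sequence, and the local regret is simply the largest two-expert regret among the predictors.

Our main result is the following.

**Theorem 2.** *Let $K$, $T$ and $r$ vary in such a way that*

$$r/\sqrt T\to\infty,\qquad r/\ln K\to\infty,\qquad r\le H/4. \tag{3}$$

*Then*

$$G_{K,T}(r)=(1+o(1))\Big(\frac{T\ln K}{16\,r}+2r\Big).$$

Substituting $r=\alpha H/4$ gives (2). At $r=H/4$ the global regret reaches the minimax value $H$, so larger $r$ brings no further gain to leading order. The last condition in (3) reads $32r^2\le T\ln K$. Hence (3) implies $K\to\infty$ and $r/T\to0$.

We prove the upper bound in Section 3 and the lower bound in Section 4.

## 3 The optimal tree

In this section we construct a single predictor that serves at every vertex. It has a fast learning rate $\eta$, which takes care of the global regret, and a slow rate $\beta$, which takes care of the local regret.

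Fix $\gamma\in(0,1)$, put $\beta=\sqrt{\ln(2/\gamma)/T}$, and assume $0<\eta,\beta\le\frac14$. For each input $i\in\{0,1\}$ the predictor keeps two masses, initially $A_0^i=(1-\gamma)/2$ and $B_0^i=\gamma/2$. In round $t$ it plays

$$p_t^i\ \propto\ \eta A^i_{t-1}+\beta B^i_{t-1}.$$

Having incurred the loss $o_t$, it updates

$$A_t^i=A^i_{t-1}(1+\eta\delta^i_t),\qquad B^i_t=B^i_{t-1}(1+\beta\delta^i_t),\qquad\text{where}\quad\delta_t^i=\frac{o_t-y_t^i}{1-\eta o_t}.$$

The total mass is conserved.

**Lemma 3.** *The four masses are positive and sum to one at all times.*

*Proof.* They stay positive because $|\delta^i_t|\le\frac87$. Their sum changes by $\sum_i(\eta A^i_{t-1}+\beta B^i_{t-1})\delta^i_t$, which is a multiple of $\sum_ip^i_t(o_t-y^i_t)=0$. $\square$

Each kind of mass now yields one guarantee.

**Theorem 4.** *A tree of depth $d$ with this predictor at every inner vertex has*

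$$\text{local regret}\ \le\ \frac{\eta(1+\eta)T}{16}+3\sqrt{T\ln\frac2\gamma},\qquad
\text{global regret}\ \le\ \frac d\eta\ln\frac2{1-\gamma}+\frac{\eta(1+\eta)T}{8}.$$

*Proof.* We start with the local regret. Since $B_T^i\le1$ and $\ln(1+z)\ge z-z^2$ for $|z|\le\frac12$,

$$\sum_t\delta_t^i\le\frac{\ln(2/\gamma)}\beta+\frac{64}{49}\beta T\le3\sqrt{T\ln(2/\gamma)}.$$

Moreover $o(y-o)\le y^2/4\le\frac1{16}$ for legal $y$, so

$$o_t-y^i_t=\delta^i_t+\eta\,\frac{o_t(y^i_t-o_t)}{1-\eta o_t}\le\delta_t^i+\frac{\eta(1+\eta)}{16}. \tag{4}$$

Summing over $t$ gives the first claim.

For the global regret, note that $1+\eta\delta^i_t=(1-\eta y^i_t)/(1-\eta o_t)$. So $A^i_T\le1$ says that

$$\sum_t\ln(1-\eta y^i_t)-\sum_t\ln(1-\eta o_t)\le\ln\frac2{1-\gamma}.$$

These inequalities telescope along the path from the root to any leaf. At the root we use $-\ln(1-\eta o)\ge\eta o$. At the leaf we use $\ln(1-\eta y)\ge-\eta y-\eta^2(1+\eta)/8$. Dividing by $\eta$ gives the second claim. $\square$

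To obtain the upper bound of Theorem 2, take a balanced tree, so that $d=\lceil\log_2K\rceil$, and put $\gamma=\sqrt T/r$. Under (3) we have $\gamma\to0$, $\beta\to0$ and $\sqrt{T\ln(2/\gamma)}=o(r)$. Hence the local bound equals $r$ for some $\eta=(1-o(1))16r/T$. The global bound is then $(1+o(1))(T\ln K/(16r)+2r)$.

The constant $\frac1{16}$ in (4) comes from a vertex with loss $\pm\frac14$ that has a child with loss $\pm\frac12$. The adversary of the next section keeps returning to this configuration.

## 4 The optimal adversary

In this section we fix a tree with local regret at most $r$, and construct losses on which its global regret is large. We also fix a sufficiently small $\epsilon>0$ and set

$$\eta=\frac{16r}T\to0,\qquad \nu=\frac{\eta^2T}2=\frac{128r^2}T\to\infty,\qquad\Delta=\frac r{\epsilon^4T}\to0.$$

All statements are meant far enough along the limit (3), with $\epsilon$ fixed. The $o(1)$ terms are uniform over trees, and $O(\cdot)$ hides only absolute constants.

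The adversary works from the root downwards. It first decides which losses a vertex is going to incur, and then arranges for the descendants to produce them. This leaves a predictor no means of signalling to its parent.

**Definition 5.** A *feed* for a vertex $v$ is a randomised procedure with finitely many possible outcomes. In each round it produces a legal *target* $o_t$ and legal losses for all experts not below $v$. We require that if $v$ incurs the loss $o_t$ in every round, then the root incurs the loss $0$ in every round.

The *value* of the feed is $-\frac1r\mathbb E\sum_to_t$. Let $\mu_t$ be the conditional mean of $o_t$ given the earlier rounds. The feed has *amplitude* $a$ and *slack* $\zeta$ if always $|o_t|\le a+\zeta$ and $|\mu_t|\le\zeta$.

The root has the feed $o_t=0$. A feed for a leaf determines all losses, and the expected regret against that leaf is $r$ times the value. Our aim is therefore to carry the root's feed down to a leaf while increasing its value.

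Feeds are extended as follows. Let $v_1,\dots,v_n$ be a *cut* below $v$, meaning that their subtrees partition the leaves of $v$. In round $t$ the loss of $v$ is $\sum_iw_{t,i}\ell_{t,i}$, where $\ell_{t,i}$ is the loss of $v_i$. Here $w_t$ is a probability vector determined by the earlier losses of the $v_i$. After $o_t$ is drawn, we choose legal numbers $\ell_{t,i}$ with $\sum_iw_{t,i}\ell_{t,i}=o_t$. For one fixed index $k$ we declare $\ell_{t,k}$ to be the new target. For $i\ne k$ we give every expert below $v_i$ the loss $\ell_{t,i}$. The result is a feed for $v_k$. The old procedure ignores the new randomness, so its law and its conditional means are unaffected.

We use two kinds of extension. A *split* gives up a factor $e^{\nu V}$ of the leaves, raises the squared amplitude by $V$, and earns value $16V$. A *squeeze* lowers the squared amplitude, at a price of $8$ per unit when the amplitude is $\frac14$. The tree has room for splits of total size $h=\ln K/\nu$, and squared amplitude $\frac14$ is legal without any squeezing. We may thus hope for the value $16h-8(h-\frac14)=8h+2$, which is the bound of Theorem 2.

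### 4.1 Splitting

Among many inputs, one can be given an advantage while the weighted average stays fixed.

**Lemma 6** (Planting). *Let $\epsilon^2/2\le U\le V\le\frac14$, let $N\ge e^{\nu U}$ be an integer, and put $g=(1-\epsilon)\eta\sqrt{UV}$. Consider a finite random process that in each round either passes or presents a vector $w_t\in\mathbb R^N$ and a number $c_t$ with $c_t^2+V\le\frac14$. In the latter case the round is* active *and we respond with $\xi_t\in\mathbb R^N$. Otherwise $\xi_t=0$. The process may depend on our earlier responses.*

*There are an index $k$ and a finitely supported randomised response rule such that:*

1. *In active rounds $\langle w_t,\xi_t\rangle=0$ and $(c_t+\xi_{t,i})^2\le c_t^2+V$ for all $i$.*
2. *Given everything before the response, each $\xi_{t,i}$ has mean in $[-g,g]$.*
3. *$-\mathbb E\sum_t\xi_{t,k}\ge g(n-\epsilon T)$, where $n$ is the expected number of active rounds.*

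*Proof.* The vectors satisfying property 1 form a polytope that contains $0$. Hence $0$ is the mean of some distribution on its vertices. Let $P$ be the law of the interaction when we respond with these distributions, and let $\sigma^2_{t,i}$ be the conditional variance of $\xi_{t,i}$ under $P$.

The polytope is a cube cut by at most one hyperplane. So at each vertex, all but at most one coordinate satisfy $(c_t+\xi_{t,i})^2=c_t^2+V$. In active rounds it follows that

$$\sigma^2_{t,i}\le V\qquad\text{and}\qquad\sum_i(V-\sigma_{t,i}^2)\le\tfrac14.$$

Define $D_i=\frac1{VT}\sum_{t\text{ active}}(V-\sigma^2_{t,i})\in[0,1]$, and choose $k$ with $\mathbb E_PD_k\le1/(4VN)$.

Let $\lambda=g/V\le\eta\le\epsilon$. Our response rule multiplies the probability of each vertex by $1-\lambda\xi_{t,k}$. This again gives a distribution, because $\xi_{t,k}$ has mean zero and $|\xi_{t,k}|\le1$. The resulting law $Q$ has density $Z=\prod_t(1-\lambda\xi_{t,k})$ with respect to $P$.

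Property 1 is clear. The conditional mean of $\xi_{t,i}$ under $Q$ is $-\lambda$ times its conditional covariance with $\xi_{t,k}$ under $P$. By Cauchy–Schwarz this gives property 2. It also gives

$$-\mathbb E_Q\sum_t\xi_{t,k}=\lambda\,\mathbb E_Q\sum_{t\text{ active}}\sigma^2_{t,k}=g\,(n-T\,\mathbb E_QD_k).$$

It remains to show that $\mathbb E_QD_k\le\epsilon$. By Taylor's theorem, the conditional $P$-mean of $(1-\lambda\xi_{t,k})^{1+\epsilon}$ is at most $1+\frac{\epsilon(1+\epsilon)}{2(1-\epsilon)}\lambda^2V$. Since $\lambda^2VT/2=(1-\epsilon)^2\nu U$, we obtain

$$\mathbb E_PZ^{1+\epsilon}\le e^{\epsilon(1+\epsilon)(1-\epsilon)\nu U}.$$

Hölder's inequality and $0\le D_k\le1$ now yield

$$\mathbb E_QD_k\le e^{\epsilon(1-\epsilon)\nu U}(4VN)^{-\epsilon/(1+\epsilon)}\le\frac1{4V}\,e^{-\epsilon^3\nu U/(1+\epsilon)}=o(1).\qquad\square$$

A squeeze will not succeed in every round. We therefore allow a feed to mark some rounds as *failed*, on the basis of the earlier rounds. We write $\phi$ for the expected fraction of failed rounds.

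**Lemma 7** (Split). *Let $\epsilon^2/2\le V\le\frac14$, and take at least $e^{\nu V}$ disjoint subtrees below $u$. Suppose that a feed for $u$ satisfies $o_t^2+V\le\frac14$ outside its failed rounds. Then it extends to the root of one of these subtrees, with targets $y_t$ such that $y_t=o_t$ in failed rounds and $y_t^2\le o_t^2+V$ in the others. The conditional means change by at most $\Delta$, and the value increases by at least*

$$16V(1-2\epsilon)-4\phi.$$

*Proof.* Complete the roots of the subtrees to a cut, and give the added vertices the loss $o_t$. Give the $i$th root the loss $o_t+\xi_{t,i}$, where $\xi_t$ comes from Lemma 6. In that lemma we take $U=V$ and $c_t=o_t$, let $w_t$ list the weights of the roots, and pass in failed rounds. We continue to the root with index $k$.

The means change by at most $g\le4r/T\le\Delta$. The value increases by at least

$$gT(1-\phi-\epsilon)/r=16V(1-\epsilon)(1-\phi-\epsilon)\ge16V(1-2\epsilon)-4\phi.\qquad\square$$

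### 4.2 Squeezing

To shrink the target along a path, we exaggerate the losses of the subtrees hanging off that path. This works only when those subtrees carry enough weight. When they do not, we make them slightly better than the path. The local regret bound limits how often the predictors can ignore this, and it is used nowhere else in the argument. On a long path, planting uses up part of the local regret and makes the squeeze cheaper.

**Lemma 8** (Squeeze). *Let $u$ lie at distance $N\ge1$ below $v$. Suppose that either $U=V=0$, or $\epsilon^2/2\le U\le V\le\frac14$ and $N\ge e^{\nu U}$. Take a feed for $v$ with amplitude $a\le\frac14$ and slack $\zeta=o(1)$. Let $\theta\in[0,1]$ and $s\in[\epsilon^3,0.35]$ satisfy*

$$a(1+\theta/s)\le\sqrt{1/4-V}-\epsilon^4. \tag{5}$$

*Then the feed extends to $u$ with amplitude $a$ and slack $\zeta+\Delta$. Outside a set of failed rounds, the new targets satisfy $|y_t|\le(1-\theta)a+\zeta+\Delta$. The value decreases by at most*

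$$s\Big(1-\frac{16\sqrt{UV}}{1+2s}+O(\epsilon)\Big)-4\phi.$$

*Proof.* The vertex $u$ and the $N$ side children of the path from $v$ to $u$ form a cut. Write the weight of $u$ in round $t$ as $1/(1+\omega_t)$, with $\omega_t\in[0,\infty]$. Let $\tilde o_t=o_t-\mu_t$. We give $u$ the target $y_t$ and side child $j$ the loss $z_t+\xi_{t,j}$, according to the following table.

| Round | Condition | $y_t$ | $z_t$ |
|---|---|---|---|
| low | $\omega_t<s$ | $o_t+\omega_t\Delta$ | $o_t-\Delta$ |
| middle | $s\le\omega_t\le2s$ | $o_t-\theta\tilde o_t$ | $o_t+\theta\tilde o_t/\omega_t$ |
| high | $\omega_t>2s$ | $o_t-\theta\tilde o_t-2s\Delta$ | $o_t+(\theta\tilde o_t+2s\Delta)/\omega_t$ |

The type of a round is determined by the earlier rounds, and the low rounds are the failed ones. In every row, the weighted average of $y_t$ and $z_t$ is $o_t$. Also $|z_t|\le a(1+\theta/s)+o(1)$, so (5) gives $z_t^2+V\le\frac14$.

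If $V=0$ we put $\xi_t=0$, $g=0$ and $k=1$. Otherwise we take $\xi_t$, $g$ and $k$ from Lemma 6, with the middle rounds active, $c_t=z_t$, and $w_t$ the weights of the side children. This defines a feed for $u$. The claims about amplitude and slack follow from the table, since $o_t-\theta\tilde o_t=(1-\theta)o_t+\theta\mu_t$.

Let $n_{\rm lo},n_{\rm mid},n_{\rm hi}$ be the expected numbers of rounds of each type. As $\tilde o_t$ has conditional mean zero, the value decreases by at most $s\Delta(n_{\rm lo}-2n_{\rm hi})/r$. Furthermore $4\phi=4\epsilon^4\Delta n_{\rm lo}/r\le4\epsilon s\Delta n_{\rm lo}/r$. It therefore suffices to prove

$$\frac\Delta r\big((1+4\epsilon)n_{\rm lo}-2n_{\rm hi}\big)\le1-\frac{16\sqrt{UV}}{1+2s}+O(\epsilon). \tag{6}$$

Consider the parent of side child $k$. Its loss is a convex combination of $y_t$, with some coefficient $\pi_t$, and of the side losses, with coefficients $\pi_{t,j}$. These coefficients are determined by the earlier rounds. The weight of $u$ is the product of the weights along the path, and $\pi_t$ is a partial product, so $\pi_t\ge1/(1+\omega_t)$. In round $t$, the regret of this parent against side child $k$ grows by

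$$\Big[\pi_t(y_t-z_t)+\sum_j\pi_{t,j}\xi_{t,j}\Big]-\xi_{t,k}.$$

Given the earlier rounds, the mean of the bracket is

- $\pi_t(1+\omega_t)\Delta\ge\Delta$ in a low round,
- at least $-(1-\pi_t)g\ge-\frac{2s}{1+2s}g$ in a middle round, by property 2,
- $-2s\pi_t(1+1/\omega_t)\Delta\ge-(1+2s)\Delta$ in a high round.

The total regret of this parent never exceeds $r$. Together with property 3 this gives

$$r\ge\Delta n_{\rm lo}-(1+2s)\Delta n_{\rm hi}+\frac g{1+2s}n_{\rm mid}-\epsilon gT.$$

We now substitute $n_{\rm mid}=T-n_{\rm lo}-n_{\rm hi}$. Using $g\le4\epsilon^4\Delta$, $s\le0.35$ and $gT=16(1-\epsilon)r\sqrt{UV}$, we find

$$\frac\Delta r\big((1-4\epsilon^4)n_{\rm lo}-(1.7+4\epsilon^4)n_{\rm hi}\big)\le1-\frac{16\sqrt{UV}}{1+2s}+O(\epsilon).$$

Multiply by $(1+4\epsilon)/(1-4\epsilon^4)$. The coefficient of $n_{\rm hi}$ stays below $2$ in absolute value, and the right-hand side changes by $O(\epsilon)$. This proves (6). $\square$

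### 4.3 The descent

In a balanced tree we could simply alternate small splits and small squeezes. An unbalanced tree may offer only a large split, and preparing for it requires a large, less efficient squeeze. However, a tree can force a large split only by containing a long path, on which squeezing is cheaper. The next two lemmas make this precise. Their proofs are in Appendix A.

**Lemma 9.** *If $|v|\ge e^{\nu/8}$, then at least one of the following holds.*

*(a) Some vertex $u$ at distance at least $e^{\nu/36}$ below $v$ has $|u|\ge|v|e^{-2\epsilon^2\nu}$.*

*(b) For some $V\in[\epsilon^2/2,\frac1{32}]$ and some proper descendant $u$ of $v$, there are $e^{\nu V}$ disjoint subtrees below $u$ with at least $|v|e^{-(1+2\epsilon)\nu V}$ leaves each. Moreover, $V\le\epsilon$ or $u$ lies at distance at least $e^{\nu V}$ from $v$.*

In case (b), the price of a squeeze is essentially at most $8$ per unit of squared amplitude.

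**Lemma 10.** *In case (b), take a feed for $v$ with amplitude $\sqrt x\le\frac14$ and slack $\zeta=o(1)$. Let $\min\{x,\frac1{16}-V\}\le x'\le x$. Then the feed extends to $u$ with amplitude $\sqrt x$ and slack $\zeta+\Delta$, and with $|y_t|\le\sqrt{x'}+\zeta+\Delta$ outside the failed rounds. The value decreases by at most*

$$8(x-x')+O(\epsilon V)-4\phi.$$

We can now complete the proof of Theorem 2, by letting $\epsilon\to0$ in the following result.

**Theorem 11.** *Every tree with local regret at most $r$ has global regret at least*

$$(1-O(\epsilon))\Big(\frac{T\ln K}{16r}+2r\Big).$$

*Proof.* Put $\kappa=\frac14-\epsilon$. We maintain a vertex $v$, numbers $h$ and $x$, and a feed for $v$ of amplitude $\sqrt x$, such that

$$|v|\ge e^{(1+2\epsilon)\nu h},\qquad x\le\tfrac1{16},\qquad h+x\ge\kappa. \tag{7}$$

We start at the root with $x=0$ and $h=h_0:=\ln K/((1+2\epsilon)\nu)$. The condition $r\le H/4$ means $\ln K/\nu\ge\frac14$, so (7) holds. We track the potential

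$$\Psi=\text{value}+8(h+\kappa-x).$$

Every step below except the last lowers $h$ by at least $\epsilon^2/2$, and every step adds at most $2\Delta$ to the slack. So the slack is always $O(\Delta h_0/\epsilon^2)=O(\epsilon^{-6}\ln K/r)=o(1)$, as the lemmas require. By (7) we have $h\ge\frac3{16}-\epsilon$, so Lemma 9 applies. There are three cases.

*Case (a).* Apply Lemma 8 with $\theta=0$, $s=\frac1{100}$, $U=\frac1{36}$ and $V=\frac4{25}$. Condition (5) holds because $\sqrt{1/4-V}=0.3$. Since $16\sqrt{UV}/(1+2s)>1.04$, the value *increases*, by at least $0.0004-O(\epsilon)\ge16\epsilon^2$. Replace $v$ by $u$ and $h$ by $h-2\epsilon^2$, and discard the failure marks. Then $\Psi$ has not decreased.

If still $h+x\ge\kappa$, then (7) holds and we continue. Otherwise $\kappa-2\epsilon^2\le h+x<\kappa$. We then finish by applying Lemma 7 to all leaves of $v$, with $h$ in the role of $V$. This earns at least $16h-O(\epsilon)\ge8(h+\kappa-x)-O(\epsilon)$.

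*Case (b) with $\kappa-h\le\frac1{16}-V$.* Apply Lemma 10 with $x'=\min\{x,\frac1{16}-V\}$, and then apply Lemma 7 to the $e^{\nu V}$ subtrees. The terms $4\phi$ cancel, so the value increases by at least

$$16V-8(x-x')-O(\epsilon V).$$

The new feed has amplitude $\sqrt{x'+V}$. This covers the failed rounds too, because $x'+V\ge x$. Move to the selected subtree, and replace $h$ by $h-V$ and $x$ by $x'+V$. Since $x'\ge\kappa-h$, condition (7) is preserved. The term $8(h+\kappa-x)$ drops by exactly $16V-8(x-x')$. Hence $\Psi$ drops by at most $O(\epsilon V)$.

*Case (b) with $\kappa-h>\frac1{16}-V$.* Apply Lemma 10 with $x'=\kappa-h$. The vertex $u$ has at least $e^{\nu V}e^{(1+2\epsilon)\nu(h-V)}\ge e^{\nu h}$ leaves. We finish by applying Lemma 7 to all of them, with $h$ in the role of $V$. This is allowed because $x'+h=\frac14-\epsilon$ and the slack is $o(1)$. The two extensions together earn at least

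$$16h-8(x-x')-O(\epsilon)=8(h+\kappa-x)-O(\epsilon).$$

The descent thus ends with a feed for a leaf, whose value is at least the last potential minus $O(\epsilon)$. The numbers $V$ used in the second case sum to at most $h_0$. Hence the final value is at least

$$8(h_0+\kappa)-O(\epsilon h_0)\ \ge\ (1-O(\epsilon))\Big(\frac{8\ln K}\nu+2\Big).$$

Some outcome of the feed has regret at least $r$ times this, and $8r/\nu=T/(16r)$. $\square$

## 5 Consequences

### 5.1 Trees of good two-expert predictors

Koolen's bound of order $\sqrt T\ln K$ for the balanced tree of minimax predictors is a sum of worst cases, which might not occur together. We can now confirm that the order is correct, and that no rearrangement of the tree helps.

**Corollary 12.** *For every $C$ there are $c>0$ and $K_0$ with the following property. If $K\ge K_0$ and $T\ge\ln^2K$, then every tree with local regret at most $C\sqrt T$ has global regret at least $c\sqrt T\ln K$.*

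*Proof.* Theorem 2 holds along every sequence satisfying (3). So there is a constant $C'\ge C$ such that $G_{K,T}(r)\ge T\ln K/(32r)$ whenever $C'\max\{\sqrt T,\ln K\}\le r\le H/4$. Take $r=C'\sqrt T$ and $\ln K_0\ge32C'^2$. $\square$

### 5.2 The cost of adding guarantees

By Theorem 8 of [4], the asymptotically Pareto optimal two-expert guarantees are the pairs $\sqrt T\langle f(u),f(-u)\rangle$ for $u\in\mathbb R$, where

$$f(u)=u\operatorname{erf}(\sqrt2u)+\frac{e^{-2u^2}}{\sqrt{2\pi}}+u.$$

Equivalently, $f(u)=\mathbb E\max\{2u+X,0\}$ for a standard normal $X$. We bound what can be certified by summing such guarantees.

**Proposition 13.** *In a binary tree with $K$ leaves, label the two edges below each inner vertex by some pair $\langle f(u),f(-u)\rangle$. If $\rho$ is the largest label, then the labels on some path from the root to a leaf sum to at least $2\ln K/(\rho+20)$.*

*Proof.* Put $\lambda=(\rho+20)/2$. Consider a pair with $u\ge0$ and let $F=f(u)$, so that $\max\{2u,1/\sqrt{2\pi}\}\le F\le\rho$. Then

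$$f(-u)\ge\Pr(X\ge F+1)\ge\frac{e^{-(F+2)^2/2}}{\sqrt{2\pi}}\ge e^{-F(F+20)/2}\ge e^{-\lambda f(u)}.$$

Since $f(-u)<\frac12$ and $\lambda\ge2$, we also have $f(-u)\le1-e^{-\lambda f(-u)}$. So $e^{-\lambda f(u)}+e^{-\lambda f(-u)}\le1$ at every inner vertex. By induction the path sums $S_k$ satisfy $\sum_ke^{-\lambda S_k}\le1$. Hence some $S_k$ is at least $\ln K/\lambda$. $\square$

With local regret $r=\rho\sqrt T$ and $\rho\to\infty$, adding guarantees therefore certifies at best $(2-o(1))T\ln K/r$. For $r\ll H$ this is $32$ times the true optimum. Some path sum is also at least $\rho$, so this method never certifies global regret below $(2-o(1))H$, whatever the shape and the skews.

## 6 Conclusion

We studied the regret of a tree of two-expert predictors together with the regret of its vertices, and determined the Pareto frontier between them to leading order. The product of the two regrets is at least $(\frac1{16}-o(1))T\ln K$, and the minimax rate becomes attainable exactly when the local regret reaches a quarter of it. The obstacle observed in [4] is caused by the quality of the components. Once they are allowed enough local regret, a balanced tree is as good as any.

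Several questions remain. For local regret of order $\sqrt T$ we know the order of the global regret but not its constant. We have assumed a known horizon and two inputs per vertex. Finally, our adversary relies on each expert appearing at a single leaf, and it would be interesting to know whether networks that reuse experts can escape the trade-off.

## A Proofs

*Proof of Lemma 9.* Let $v'$ be the larger child of $v$, and put $M=e^{\epsilon^2\nu}$. Let $S$ be the set of vertices in the subtree of $v'$ that have at least $|v'|/M$ leaves. Since $|v'|/M>1$, these are all inner vertices. The lowest members of $S$ have disjoint subtrees, so $S$ is the union of at most $M$ paths descending from $v'$. If one of these paths has at least $e^{\nu/36}$ vertices, then its last vertex satisfies (a), because it has at least $|v|/(2M)$ leaves.

Otherwise $|S|\le Me^{\nu/36}$. The $|S|+1$ vertices outside $S$ whose parent is in $S$ form a cut below $v'$. List their sizes as $K_1\ge K_2\ge\cdots$. These sum to $|v'|$, and each is less than $|v'|/M$. Since $\sum_{n\le|S|+1}1/n\le\nu$, some $n$ has $nK_n\ge|v'|/\nu$. This gives $n$ disjoint subtrees with at least $|v|/(2\nu n)$ leaves each, where

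$$M/\nu\le n\le Me^{\nu/36}+1.$$

If $n\le e^{\epsilon\nu}$, take $u=v'$ and $N=n$.

If $n>e^{\epsilon\nu}$, take $N=\lfloor n/(2M)\rfloor$. At least $2N$ of the $n$ subtrees hang from the same one of the paths. Each vertex of that path carries at most one of them, except for the last, which may carry two. So the path has at least $2N-1$ vertices. Its $N$th vertex $u$ lies at distance $N$ from $v$ and has at least $N$ of the subtrees below it.

In both cases put $V=\ln N/\nu$. Then $\epsilon^2-o(1)\le V\le\frac1{36}+\epsilon^2+o(1)$, so $V$ is in the required range. The ratio $\ln(2\nu n)/\ln N$ is $1+o(1)$ in the first case and at most $1/(1-\epsilon)+o(1)$ in the second. Hence $2\nu n\le e^{(1+2\epsilon)\nu V}$, and (b) holds. $\square$

*Proof of Lemma 10.* If $x'=x$, give $u$ and all side children the loss $o_t$, with no failed rounds.

Otherwise $x'\ge\frac1{16}-V$. Put $a=\sqrt x$, $a'=\sqrt{x'}$ and $b=\sqrt{1/4-V}$. We have

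$$b\ge\tfrac12-1.04V\qquad\text{and}\qquad a'\ge\sqrt{1/16-V}\ge\tfrac14-2.4V\ge0.175.$$

By concavity of the square root, it suffices to check the two linear bounds at $V=0$ and $V=\frac1{32}$. Now set

$$\theta=1-\frac{a'}a,\qquad s_0=\frac{a-a'}{b-a},\qquad s=s_0+\epsilon^3.$$

Then $s_0\le2.4V/0.2175<0.345$, so $s\le0.35$. As $\epsilon^3\le2\epsilon V$, we also have $s=O(V)$. Furthermore

$$a(1+\theta/s)=b-(b-a)\epsilon^3/s\le b-\epsilon^4.$$

If $V\le\epsilon$, apply Lemma 8 with its parameters $U$ and $V$ both zero. Otherwise $u$ is at distance at least $e^{\nu V}$, and we apply it with both equal to our $V$. Condition (5) holds either way. Since $16/(1+2s)\ge9$, in both cases the value decreases by at most

$$s\big(1-9V+O(\epsilon)\big)-4\phi\ \le\ s_0(1-9V)+O(\epsilon V)-4\phi.$$

It remains to show that $s_0(1-9V)\le8(x-x')$. Write

$$s_0=\frac{x-x'}{(b-a)(a+a')}.$$

As a function of $a\in[a',\frac14]$, the denominator has derivative $b-2a-a'\le\frac12-3a'<0$. It is therefore at least

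$$(b-\tfrac14)(\tfrac14+a')\ge\tfrac18(1-4.16V)(1-4.8V)\ge\tfrac18(1-9V).\qquad\square$$
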